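# Sharp Worst-Case Convergence of SST and SST\* in Kinodynamic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Sparse RRT (SST) and its anytime version SST\* plan for dynamical systems using only random forward propagation. Their optimality guarantees assume a controllability margin around a piecewise constant optimal control, and do not say how fast the cost error vanishes. This work determines the worst-case exponents for systems with Lipschitz dynamics and running cost, $d\ge2$ states and $l\ge1$ controls, when the selection and pruning radii have a fixed ratio. No controllability is assumed, and the competing controls need only be measurable. Accuracy $\varepsilon$ means a cost within $\varepsilon$ of the best solution of bounded duration with clearance $\varepsilon$. For every $\alpha>0$, SST attains this accuracy with a pruning radius of order $\varepsilon^2$ in $O(\varepsilon^{-q-\alpha})$ iterations, where $q=2d+1+\max\{l,2\}$. Both exponents are optimal. For SST\*, restarted at each radius as in its pseudocode, the published schedule has worst-case accuracy $\Theta\big((\log\log n/n)^{1/(2(d+l+1))}\big)$ after $n$ iterations. Shorter schedules approach the exponent $1/q$, and no schedule exceeds it.

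## 1 Introduction

**Planning by Forward Propagation:** A simulator is often the only available description of a robot's dynamics. A planner can then apply a control and observe the result, but it cannot connect two prescribed states. Li, Littlefield and Bekris (2016) introduced SST for this setting. It grows a random tree and keeps one cheap active node in each neighborhood of radius $\delta_s$. Their main theorems state that SST is asymptotically near-optimal and that SST\*, which shrinks the radius over time, is asymptotically optimal.

**Lack of a Rate:** Those theorems require *dynamic clearance*: states near the start of a reference trajectory can be steered to all states near its end. The error bound also depends on how the reference is divided into constant-control segments. Finer accuracy can require more segments, and pruning acts after each of them. The analysis therefore leaves open which radius, and how many iterations, a prescribed accuracy requires.

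**Summary of Contribution:** This paper answers both questions for the unmodified algorithms. The setting is Lipschitz dynamics and running cost, a bounded horizon, and a fixed ratio between the two radii. Throughout,
$$\bar l=\max\{l,2\},\qquad q=2d+\bar l+1 .$$

a) With high probability, SST has clearance and cost error $O(\sqrt{\delta_s})$ after $\delta_s^{-q/2-\alpha}$ iterations, for any $\alpha>0$ (Theorem 7). Accessibility, dynamic clearance and piecewise constant references are not needed.

b) The square root cannot be improved. There is a minimum-time system on which SST, with high probability, never finds a solution, although one exists with clearance of order $\sqrt{\delta_s}$ (Theorem 8).

c) The exponent $q$ cannot be improved by any choice of radius (Theorem 9 and Corollary 10).

d) For SST\* with restarts, the worst-case rate of the published schedule is found up to constants. The supremum of the convergence exponent over all schedules is $1/q$ (Theorems 11 and 12).

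| | Li et al. (2016) | This work |
|---|---|---|
| Controllability | Accessibility, dynamic clearance | None |
| Reference control | Piecewise constant | Measurable |
| Error of SST | Linear in clearance, depends on the segmentation | $\Theta(\sqrt{\delta_s})$ in the worst case |
| Iterations for accuracy $\varepsilon$ | No uniform bound | $\varepsilon^{-q+o(1)}$ at the best radius |
| SST\* | Convergence | Exact worst-case exponent |

**Paper Overview:** Section 2 reviews related results. Sections 3 and 4 fix the problem and the algorithms. Section 5 contains the analysis, and Section 6 discusses its scope. The two lower-bound constructions are in the appendices.

## 2 Background

**Optimality without Steering:** Karaman and Frazzoli (2011) established asymptotic optimality for planners with a steering function. Papadopoulos et al. (2014) studied control sampling for Lipschitz systems, and Hauser and Zhou (2016) proposed planning in state-cost space. Kleinbort et al. (2020) proved that the resulting AO-RRT has exponentially decaying failure probability under Lipschitz assumptions. Their constants depend on the tolerance and on a fixed piecewise constant reference. Paden and Frazzoli (2016) proved convergence of a deterministic pruned search. Deshpande and How (2026) obtained finite-sample guarantees for another deterministic search on differentially flat systems. These results concern planners other than SST.

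**Closely Related Contributions:** Moncton and Frew (2026) observed that SST can discard every trajectory segment that stays close to the optimum. They revised the near-optimality argument to follow cheap nodes instead, still assuming dynamic clearance. Vielmetti et al. (2026) analyzed a stochastic multi-objective variant whose error is proportional to the radius times a prescribed maximum number of segments. The present analysis also follows cheap nodes, using the persistence of witnesses from Lemma 27 of Li et al. It lets the number of segments grow as the radius shrinks and supplies matching lower bounds.

**Borrowed Techniques:** Replacing a measurable control by finitely many constant ones through Carathéodory's theorem is classical in relaxed control. The recursion in Lemma 6 resembles the hierarchies used by Biskup (2004) in long-range percolation. Appendix B adapts the exponential first-moment method for branching processes (Kingman, 1975).

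## 3 Problem Setup

Fix $d\ge2$ and $l\ge1$, and let $\mathbb U=[-1,1]^l$. A trajectory $\pi:[0,t_\pi]\to\mathbb X_f$ and its cost are given by
$$\dot\pi(t)=f(\pi(t),u(t)),\qquad \mathrm{cost}(\pi)=\int_0^{t_\pi}g(\pi(t),u(t))\,dt,$$
where $u$ is measurable with values in $\mathbb U$. It is a *solution* if $\pi(0)=x_0$ and $\pi(t_\pi)\in\mathbb X_G$. The Euclidean norm is $|\cdot|$, and $\mathcal B_\rho(x)$ is a closed ball in $\mathbb R^d$.

**Assumption 1.** The sampling domain $\mathbb X\subset\mathbb R^d$ is compact with volume at most $L$. The sets $\mathbb X_G\subset\mathbb X_f\subset\mathbb X$ are open in $\mathbb R^d$, and $x_0\in\mathbb X_f$. On $\mathbb X\times\mathbb U$, the map $F=(f,g)$ satisfies $g\ge0$, $|F|\le L$ and
$$|F(x,u)-F(x',u')|\le L\,(|x-x'|+|u-u'|).$$

**Definition 2 (Robust Solutions).** A solution is *$\varepsilon$-robust* if $\mathcal B_\varepsilon(\pi(t))\subset\mathbb X_f$ for all $t$ and $\mathcal B_\varepsilon(\pi(t_\pi))\subset\mathbb X_G$. Fix a horizon $T\ge1$. Let $c^*_\varepsilon$ be the infimum cost of $\varepsilon$-robust solutions of duration at most $T$, with $\inf\emptyset=\infty$.

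Let $Y_n$ be the lowest cost of a node in $\mathbb X_G$ that has belonged to the tree during the first $n$ iterations. If there is none, $Y_n=\infty$.

**Definition 3 (Accuracy).** A planner *attains accuracy $\varepsilon$ in $n$ iterations* if
$$\mathbb P(Y_n\le c^*_\varepsilon+\varepsilon)\ge\tfrac12$$
on every problem satisfying Assumption 1.

For the lower bounds, $L$ must be large enough to admit the examples in the appendices. The required value depends only on $d$, $l$ and the maximum propagation time $T_{prop}$.

## 4 Algorithms

### 4.1 SST

Write the pruning radius as $\delta_s=r$ and the selection radius as $\delta_{BN}=\beta r$, with $\beta>0$ fixed. SST maintains a set of *witnesses*. Each has one *representative* in the tree, and the representatives are the *active* nodes. Initially $x_0$ is the only witness and represents itself. An iteration has three steps, and all random draws are independent.

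1. *Selection.* Draw $x_{rand}$ uniformly from $\mathbb X$. Select the cheapest active node within $\delta_{BN}$ of it. If there is none, select the nearest active node.
2. *Propagation.* Draw $u\in\mathbb U$ and $\tau\in[0,T_{prop}]$ uniformly. Apply $u$ for time $\tau$ from the selected node. Discard the edge if it leaves $\mathbb X_f$.
3. *Pruning.* If the endpoint is farther than $r$ from all witnesses, accept it as a new witness and as its own representative. Otherwise accept it only if it is strictly cheaper than the representative of the nearest witness, which it then replaces.

Inactive leaves are deleted, which has no effect on the analysis. Let $\gamma(w)$ be the current cost of the representative of $w$. The rules imply three properties.

- **(P1)** Witnesses are permanent and more than $r$ apart. Each is within $r$ of its representative, and $\gamma(w)$ never increases. The root stays active.
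- **(P2)** After a collision-free propagation, some witness $w$ within $r$ of the endpoint has $\gamma(w)$ at most the cost of the endpoint. This holds even if the endpoint is rejected.
- **(P3)** If $x_{rand}$ is within $\delta_{BN}$ of an active node $v$, then the selected node is within $2\delta_{BN}$ of $v$ and costs no more than $v$.

### 4.2 SST\*

Fix $r_0>0$ and $\xi\in(0,1)$. Sprint $j=0,1,\dots$ runs SST with radius $r_j=\xi^jr_0$ for $N_j\ge1$ iterations. As in the pseudocode of Li et al., every call initializes its witnesses and active nodes afresh. The best solution is retained, and $n$ counts iterations over all sprints. The *schedule with exponent $\lambda$* is
$$N_j=\lceil N_0(1+\log j)\,\xi^{-\lambda j}\rceil\qquad(j\ge1).$$
The published schedule has $\lambda=d+l+1$.

## 5 Analysis

Section 5.1 shows how SST advances along a short piece of a reference trajectory, and Section 5.2 chains these pieces together. Section 5.3 states the lower bounds. Section 5.4 treats SST\*.

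Positive constants $c,C$ may change between occurrences. They and the thresholds for "small" depend only on $d,l,L,T,T_{prop},\beta$, on the parameter $\alpha$, and, for SST\*, on the schedule.

### 5.1 Transfers between Witnesses

Fix $\alpha\in(0,1]$, let $r$ be small, and put
$$\theta=\sqrt r,\qquad B=\theta^{-\alpha/3},\qquad J=d+3 .$$
Fix a point $y$ with $\mathcal B_{4\theta}(y)\subset\mathbb X_f$ and controls $u_1,\dots,u_J$. Write $F_j=(f_j,g_j)=F(y,u_j)$ and $\nu=|f_1|$. A vector $p\in[0,\infty)^J$ assigns a duration to each control. Its total duration is $|p|_1=\sum_j p_j$, and its length is $\ell(p)=\sum_j p_j|f_j|$. The standard basis vectors are denoted $e_j$.

**Definition 4 (Transfer).** A *transfer from a witness $w$ along $p$ with error $E$* is completed when there is a witness $w'$ with
$$\Big|w'-w-\sum_jp_jf_j\Big|\le E,\qquad \gamma(w')\le\gamma(w)+\sum_jp_jg_j+E .$$
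Here $\gamma(w)$ is evaluated when the transfer starts.

By (P1), a completed transfer stays valid. Consecutive transfers compose, and their vectors and errors add. The representative of $w'$ need not descend from that of $w$.

**Lemma 5 (Jump).** *Let $w_1,\dots,w_m$ be distinct witnesses, $\theta\le a\le1$, and $[\tau_0,\tau_0+D]\subset[0,T_{prop}]$. Fix $j$ and put $E=5La(\tau_0+D)+(2+2\beta)\theta^2$. Suppose that*
$$|w_i-y|+(\tau_0+D)|f_j|+E\le4\theta\qquad\text{for all }i. \tag{1}$$
*Given the past, an iteration has probability at least $cm\theta^{2d}a^lD$ of completing a transfer from some $w_i$ along $\tau e_j$ with error $E$, for some $\tau\in[\tau_0,\tau_0+D]$.*

**Proof:** Consider the balls of radius $\beta r$ around the $m$ representatives. They lie in $\mathbb X_f$ by (1). Since witnesses are $r$-separated, each point belongs to at most $(3+2\beta)^d$ of them. Thus $x_{rand}$ falls in their union with probability at least $cmr^d$. By (P3), the selected node is then within $(1+2\beta)r$ of some $w_i$ and costs at most $\gamma(w_i)$.

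Independently, $|u-u_j|\le a$ and $\tau\in[\tau_0,\tau_0+D]$ hold with probability at least $ca^lD$. While the edge stays in $\mathcal B_{4\theta}(y)$, it satisfies $|F(x,u)-F_j|\le L(4\theta+a)\le5La$. By (1), it cannot reach the boundary of that ball, so it is collision-free. Property (P2) adds at most $r$ to the position error and nothing to the cost. ∎

Long jumps need precise controls, so they are rare. The next lemma first produces many witnesses from which the same jump is useful.

**Lemma 6.** *Let $c_0=1/(2J(L+1))$. Suppose that $y$ is a witness and*
$$p_1\ge c_0\theta,\qquad |p|_1\le1/B,\qquad \ell(p)\le\theta .$$
*Put $N=\lceil B^4\theta^{-2d-\bar l}/(\nu+\theta)\rceil$. Given the past, with probability at least $1-\theta^{-C}e^{-B}$, SST completes a transfer from $y$ along $p$ with error $C_1\theta|p|_1$ within $CN$ iterations, where $C_1$ is a constant.*

**Proof:** The following recursion specifies which events to wait for. It does not alter the algorithm. Call a vector $p'$ *short* if $p'_1=\max_jp'_j\le\theta$, and call $p_1'$ its size. The recursion is applied to $p'=p$ and to short vectors. Short transfers will have error at most $E_*\theta^2$, for a constant $E_*\ge1$ determined below.

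*The recursion.* If $p'$ is short and $p'_1\le\theta^2$, take $w'=w$. The error is at most $JL\theta^2$. Otherwise set
$$\sigma=\min\{p'_1,\theta\},\qquad D=\sigma/B,\qquad a=\theta^2/\sigma\in[\theta,1].$$
A *stage* with parameters $(j,\tau_0)$ has three parts.

1. From the current witness, run in parallel the short transfers along $te_1$, for all multiples $t$ of $3E_*\theta^2/\nu$ in $[0,D]$. If $\nu=0$, use only $t=0$.
2. Wait for a jump along $\tau e_j$, with $\tau\in[\tau_0,\tau_0+D]$, from one of the resulting witnesses.
3. If the jump started from the witness with parameter $t$, run the short transfer along $(D-t)e_1$.

The stage is a transfer along $De_1+\tau e_j$. The targets in part 1 are $3E_*\theta^2$ apart, so the resulting witnesses are distinct. Since $D\le\theta/B$, their number $m$ satisfies
$$\theta^{-1}\ge m\ge\max\Big\{1,\frac{\nu D}{3E_*\theta^2}\Big\}\ge c\,\frac{(\nu+\theta)D}{\theta^2}. \tag{2}$$

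Perform one stage for each $j\ge2$ with $p'_j>D$, using $\tau_0=p'_j-D$. If this takes $k-1$ stages, perform one more with $j=1$ and $\tau_0=p'_1-(k+2)D$. This value is nonnegative because $p_1'\ge BD$ and $B\ge J+2$. The unused part of $p'$ now has first coordinate in $[D,2D]$ and all others in $[0,D]$. It is short, and one more recursive call completes the transfer.

*Error.* Every recursive call has size at most $2\sigma/B$. Since $B$ is a fixed negative power of $\theta$, the recursion has bounded depth. Each call composes at most $2J+1$ recursive transfers and $J$ jumps.

If $p'$ is short, then $ap'_j\le\theta^2$, so each of its jumps has error at most $C\theta^2$. Induction over the boundedly many levels gives $E_*$. This bound does not depend on the spacing used in part 1. At the top level $a\le\theta/c_0$, so the total error is at most
$$C(\theta^2+\theta|p|_1)\le C_1\theta|p|_1=o(\theta).$$

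Before each jump, the vector already traversed from $y$, plus $(\tau_0+D)e_j$, is at most $p$ coordinatewise. The left side of (1) is therefore at most $\ell(p)+o(\theta)$. All durations are at most $1/B\le T_{prop}$. Hence Lemma 5 applies to every jump.

*Time.* By Lemma 5 and (2), the probability of an awaited jump in each iteration is at least
$$c(\nu+\theta)\theta^{2d-2}D^2a^l=c(\nu+\theta)B^{-2}\theta^{2d+2l-2}\sigma^{2-l}\ge c(\nu+\theta)B^{-2}\theta^{2d+\bar l}.$$
The last inequality uses $\sigma\ge\theta^2$ when $l=1$, and $\sigma\le\theta$ when $l\ge2$. Thus a jump takes more than $N$ iterations with conditional probability at most $e^{-cB^2}\le e^{-B}$.

The recursion contains at most $\theta^{-C}$ jumps in total, and only boundedly many in series. A union bound finishes the proof. It requires no independence between parallel transfers. ∎

### 5.2 SST Analysis: Square-Root Accuracy in Finite Time

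**Theorem 7.** *For every $\alpha\in(0,1]$ there is a constant $C$ with the following property. For all small $r$, every problem satisfying Assumption 1, and every $n\ge r^{-q/2-\alpha}$, SST satisfies*
$$\mathbb P\Big(Y_n\le c^*_{C\sqrt r}+C\sqrt r\Big)\ge1-\exp\big(-r^{-\alpha/7}\big).$$

**Proof:** Put $C_2=(L+C_1)Te^{LT}$ and $C=C_2+4$. Assume that $c^*_{C\theta}<\infty$, since otherwise there is nothing to prove. Choose a $C\theta$-robust solution $\pi$, with control $u(\cdot)$, duration at most $T$ and cost at most $c^*_{C\theta}+\theta$.

Give time the weight $(|\dot\pi|+B\theta)\,dt$. If the total weight is below $\theta$, then $|\pi(t_\pi)-x_0|<\theta$, so $x_0\in\mathbb X_G$ and $Y_n=0$. Otherwise divide $[0,t_\pi]$ into intervals with weights in $[\theta/2,\theta]$.

Consider one such interval $I=[t,t+h]$, and note that $h\le1/B$. Suppose inductively that a witness $y$ satisfies
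$$|y-\pi(t)|\le\Delta,\qquad \gamma(y)\le\mathrm{cost}(\pi|_{[0,t]})+\Delta,\qquad \Delta\le C_2\theta . \tag{3}$$
Initially this holds with $y=x_0$ and $\Delta=0$. Robustness gives $\mathcal B_{4\theta}(y)\subset\mathbb X_f$. For $t'\in I$ and small $\theta$,
$$|F(y,u(t'))-F(\pi(t'),u(t'))|\le L(\Delta+\theta)\le B\theta . \tag{4}$$

The average over $I$ of $\big(F(y,u(t')),|f(y,u(t'))|\big)\in\mathbb R^{d+2}$ lies in the convex hull of the compact set $\{(F(y,u),|f(y,u)|):u\in\mathbb U\}$. Carathéodory's theorem gives controls $u_1,\dots,u_J$ and durations $p$ such that
$$|p|_1=h,\qquad \sum_jp_jF_j=\int_IF(y,u(t'))\,dt',\qquad \ell(p)=\int_I|f(y,u(t'))|\,dt' .$$
By (4) and the choice of $I$,
$$\ell(p)\le\theta,\qquad \sum_jp_j(|f_j|+2B\theta)\ge\theta/2 .$$
Number the controls so that the first term of this sum is largest. Then $p_1(\nu+2B\theta)\ge\theta/(2J)$, which implies
$$p_1\ge c_0\theta,\qquad \nu+\theta\ge\frac{\theta}{4JBh}.$$

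Lemma 6 therefore applies, and its transfer takes $O(B^5\theta^{-q}h)$ iterations. By (4), the new witness satisfies the first two inequalities of (3) at time $t+h$, with error
$$\Delta'=(1+Lh)\Delta+(L+C_1)\theta h .$$
The interval lengths sum to at most $T$, so this recurrence keeps $\Delta\le C_2\theta$.

The last witness has a representative within $C_2\theta+r$ of $\pi(t_\pi)$. That node lies in $\mathbb X_G$ and costs at most $c^*_{C\theta}+(C_2+1)\theta$. The total number of iterations is $O(B^5\theta^{-q})$, which is at most $r^{-q/2-\alpha}$ for small $r$. There are $O(1/\theta)$ intervals, so the failure probability is at most $\theta^{-O(1)}e^{-B}$. Since $B=r^{-\alpha/6}$, the claim follows. ∎

### 5.3 Limits on the Radius and on the Number of Iterations

The first obstruction is permanent. Cheap nodes can occupy all the relevant witnesses before the tree accumulates enough small advances to escape them.

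**Theorem 8.** *There are constants $b,C_0>0$ and a minimum-time system with the following property. For every small $\theta$, there is a problem for this system that satisfies Assumption 1 and has a $(b\theta/8)$-robust solution of duration at most $1$. On this problem, for every $r\ge C_0\theta^2$ and every selection radius, SST satisfies*
$$\mathbb P(Y_n=\infty\text{ for all }n)\ge1-\theta .$$

The proof is in Appendix A. The second obstruction is that a small radius lets irrelevant nodes absorb almost all selections.

**Theorem 9.** *There is one obstacle-free problem in a cube, satisfying Assumption 1, with $c^*_\varepsilon\le\frac12+2\varepsilon$ for small $\varepsilon$ and with the following property. For every small $\theta$ and every $r>0$, if*
$$n\,\max\{r,\theta^2\}^d\le\frac{c\,\theta^{-(\bar l+1)}}{\log(1/\theta)},$$
*then SST satisfies $\mathbb P(Y_n\le\frac12+\theta)\le\theta^{q+1}$.*

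The proof is in Appendix B. Together, the two examples show that both exponents of Theorem 7 are optimal.

**Corollary 10.** *If SST attains a sufficiently small accuracy $\varepsilon$ in $n$ iterations, then*
$$r\le C\varepsilon^2\qquad\text{and}\qquad n\ge c\,\varepsilon^{-q}/\log(1/\varepsilon).$$

**Proof:** Theorem 8 with $\theta=8\varepsilon/b$ gives the first inequality. Given that inequality, Theorem 9 with $\theta=3\varepsilon$ gives the second. ∎

### 5.4 SST\* Analysis

**Theorem 11.** *Run SST\* with the schedule of exponent $\lambda>q/2$, and put $\varepsilon_n=(\log\log n/n)^{1/(2\lambda)}$.*

1. *For all large $n$, it attains accuracy $C\varepsilon_n$ in $n$ iterations, and does not attain accuracy $c\varepsilon_n$.*
2. *On every problem satisfying Assumption 1, almost surely $Y_n\le c^*_{C\varepsilon_n}+C\varepsilon_n$ for all large $n$. Moreover, $Y_n$ converges almost surely to the infimum cost of all solutions.*

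The published exponent $\lambda=d+l+1$ exceeds $q/2$ for every $l\ge1$, so the theorem covers it.

**Proof:** Let iteration $n$ belong to sprint $j$. Then $n\asymp(\log j)\xi^{-\lambda j}$, so $r_j\asymp\varepsilon_n^2$. Choose $\alpha\in(0,1]$ with $\alpha<\lambda-q/2$. For large $j$, the completed sprint $j-1$ has at least $r_{j-1}^{-q/2-\alpha}$ iterations. Theorem 7 gives the upper bound in part 1.

The failure probabilities are summable over $j$, so the Borel–Cantelli lemma gives the almost sure bound. Since $\mathbb X_f$ and $\mathbb X_G$ are open, every solution is $\varepsilon$-robust for some $\varepsilon>0$. Applying the bound to each integer horizon $T$ proves convergence.

For the lower bound, use Theorem 8 with $C_0\theta^2=r_j$. With probability at least $1-(j+1)\theta$, none of the sprints $0,\dots,j$ finds a solution. This probability tends to one, and $b\theta/8\asymp\varepsilon_n$. ∎

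Letting $\lambda$ decrease to $q/2$ gives convergence exponents arbitrarily close to $1/q$. No other schedule improves on this.

**Theorem 12.** *Let $(N_j)$ be any deterministic schedule, and let $q'<q$. There are arbitrarily small $\varepsilon$ for which SST\* does not attain accuracy $\varepsilon$ in $\lfloor\varepsilon^{-q'}\rfloor$ iterations.*

**Proof:** Suppose otherwise. Since $Y_n$ is nonincreasing, $q'$ may be increased so that $2d<q'<q$.

For large $j$, apply Theorem 8 with $C_0\theta^2=r_j$ as in the preceding proof. Accuracy $b\theta/8$ is not attained by the end of sprint $j$, so $N_0+\dots+N_j<(b\theta/8)^{-q'}$. Consequently $N_j\le Cr_j^{-q'/2}$ for all $j$.

Now take the problem of Theorem 9, with $\theta=3\varepsilon$ and $n=\lfloor\varepsilon^{-q'}\rfloor$. Let $n_j\le\min\{n,N_j\}$ be the number of iterations executed in sprint $j$. If $r_j\ge\theta^2$, then $n_jr_j^d\le C\theta^{2d-q'}$. If $r_j<\theta^2$, then $n_j\theta^{2d}\le C\theta^{2d-q'}$.

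Since $2d-q'>-(\bar l+1)$, Theorem 9 applies to every sprint when $\theta$ is small. There are at most $n$ sprints, so
$$\mathbb P(Y_n\le c^*_\varepsilon+\varepsilon)\le n\theta^{q+1}\to0,$$
a contradiction. ∎

## 6 Discussion and Conclusion

**Parameter Selection:** For a uniform guarantee, the radii must scale with the square of the desired clearance and cost error. Once this is done, the published SST\* schedule runs each sprint longer than the worst case requires. For $d=12$ and $l=4$, its convergence exponent is $1/34$, whereas shorter schedules approach $1/29$.

**Dynamic Clearance:** Theorem 8 does not contradict a linear error bound under dynamic clearance, because its reference trajectory has none. For $d=2$, however, its system is accessible (Appendix A). Accessibility therefore does not imply dynamic clearance, contrary to Lemma 6 of Li et al. (2016). Theorem 7 needs neither property.

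**Remaining Questions:** The iteration bounds for SST match in the exponent, but leave a factor $\varepsilon^{-\alpha}$ for arbitrarily small $\alpha$. The lower bounds for SST\* do not cover implementations that reuse witnesses between sprints. The example for Theorem 8 has a nonconvex sampling domain, and its extension to a box is proved only for $l\ge7$. Discontinuous contact dynamics lie outside Assumption 1.

## References

Biskup, M. (2004). On the scaling of the chemical distance in long-range percolation models. *Annals of Probability* 32. arXiv:math/0304418.

Deshpande, S. A. and How, J. P. (2026). Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314.

Hauser, K. and Zhou, Y. (2016). Asymptotically optimal planning by feasible kinodynamic planning in a state-cost space. *IEEE Transactions on Robotics* 32(6), 1431–1443.

Karaman, S. and Frazzoli, E. (2011). Sampling-based algorithms for optimal motion planning. *International Journal of Robotics Research* 30(7), 846–894.

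Kingman, J. F. C. (1975). The first birth problem for an age-dependent branching process. *Annals of Probability* 3.

Kleinbort, M., Granados, E., Solovey, K., Bonalli, R., Bekris, K. E. and Halperin, D. (2020). Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space. *ICRA*. arXiv:1909.05569.

Li, Y., Littlefield, Z. and Bekris, K. E. (2016). Asymptotically optimal sampling-based kinodynamic planning. *International Journal of Robotics Research* 35(5), 528–564. arXiv:1407.2896.

Moncton, M. and Frew, E. (2026). Achieving asymptotic near-optimality without δ-similarity. arXiv:2609.04464.

Paden, B. and Frazzoli, E. (2016). A generalized label correcting method for optimal kinodynamic motion planning. arXiv:1607.06966.

Papadopoulos, G., Kurniawati, H. and Patrikalakis, N. M. (2014). Analysis of asymptotically optimal sampling-based motion planning algorithms for Lipschitz continuous dynamical systems. arXiv:1405.2872.

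Vielmetti, T. M., Cherenson, D. and Panagou, D. (2026). Multi-objective kinodynamic planning in stochastic environments. arXiv:2607.19284.

## Appendix A

This appendix proves Theorem 8. Here $u^{(1)}$ denotes the first coordinate of a control.

**The Problem:** Put $b=\min\{1/2,T_{prop}\}$, $\kappa=2^{13}/b$ and $C_0=704\kappa$. The first two state coordinates obey
$$\dot z=\big(z-|u^{(1)}-s|\big)_+,\qquad \dot s=1-\kappa\dot z,\qquad g=1 .$$
The other $d-2$ coordinates stay at zero. The sampling domain consists of a *room* and a *corridor*:
$$\mathbb X=\Big(\big([-1,-\tfrac12]\times[0,1]\big)\cup\big([-\tfrac12,b]\times[0,4\theta]\big)\Big)\times[-1,1]^{d-2}.$$
Let $\mathbb X_f$ be its interior, and start at $(s,z)=(0,\theta)$. Call $\zeta=z-\theta$ the *height*. The goal is $\{x\in\mathbb X_f:\zeta>b\theta/4\}$.

In the corridor, $0\le\dot z\le4\theta$ and $\frac12\le\dot s\le1$ for small $\theta$. Every node therefore satisfies
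$$0\le s<b,\qquad 0\le\zeta\le8\theta s,\qquad \mathrm{cost}=s+\kappa\zeta . \tag{5}$$
A constant control increases $z$ only while $|u^{(1)}-s|<4\theta$, which lasts at most $16\theta$ units of time. Hence
$$\text{one edge gains at most }64\theta^2\text{ in height.} \tag{6}$$
In contrast, the control $u^{(1)}(t)=s(t)$ gives $z(t)=\theta e^t$. On $[0,b/2]$, this is a $(b\theta/8)$-robust solution. It remains to bound the heights in the tree.

**Large Radii:** Suppose that $r\ge512\theta$. The $s$-coordinates of witnesses are more than $r/2$ apart, so there are at most $2b/r$ witnesses besides the root. Costs increase along a tree path, whereas successive representatives of one witness have decreasing costs. The nodes of a path thus represented distinct witnesses. By (6), every height is at most $128b\theta^2/r\le b\theta/4$.

From now on, let $C_0\theta^2\le r<512\theta$ and $\zeta_0=2r/\kappa$. Then
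$$22\cdot64\theta^2\le\zeta_0,\qquad 2\zeta_0\le\min\{r/4,\ b\theta/4\}.$$
Call a node *raised* if its height exceeds $\zeta_0$. It suffices to show that, with probability at least $1-\theta$, no node of height above $2\zeta_0$ is ever accepted. Stop the run as soon as one is. Until then, the $s$-coordinates of witnesses are more than $r/2$ apart, so there are at most $\theta^{-2}$ witnesses.

**Step 1: Edges from the root.** Write the first two coordinates of $x_{rand}$ as $(a,\theta+y)$. For a node $v\ne x_0$ at $(s,\theta+\zeta)$, (5) gives
$$|x_{rand}-v|^2-|x_{rand}-x_0|^2>-2s(a+8\theta y_+).$$
If the root is nearest, it is selected, since it is also cheapest. So the root is selected whenever $x_{rand}$ lies in the room, or lies in the corridor with $a\le-24\theta^2$.

Call an iteration a *probe* if $x_{rand}$ is in the room, $u^{(1)}\le-1/2$ and $\tau<b$. A probe ends at $(\tau,\theta)$ with cost $\tau$. Independently of the past, an iteration is a probe with $\tau$ in a given subinterval of $[0,b]$ with probability at least $c$ times its length.

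**Step 2: Raised nodes are short-lived.** Call a witness $w$ *settled* if $\gamma(w)\le s(w)+r$. This property is permanent. A raised node within $r$ of $w$ costs more than $s(w)-r+\kappa\zeta_0=s(w)+r$. It therefore cannot represent a settled witness.

A probe with $|\tau-s(w)|\le r/8$ ends less than $r/2$ from $w$. Its nearest witness is then $w$, and it settles $w$. Put $N=\lceil Cr^{-1}\log(1/\theta)\rceil$ with $C$ large. A union bound shows that, except with probability $\theta^3$:

(i) until the run stops, every witness is settled within $N$ iterations of its creation.

Every probe endpoint remains within $2r$ of an active node, by (P1) and (P2). Take a union bound over a grid of spacing $r$ and over $n\le\lceil\theta^{-3}\rceil$. Except with probability $\theta^3$:

(ii) before each iteration $n$, every point of $[0,b]\times\{\theta\}$ is within $\eta_n=C\big(r+\log(1/\theta)/n\big)$ of an active node.

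Larger $n$ are covered because $\theta^3\log(1/\theta)\le r$. Take $C\ge1$, and also stop the run as soon as (i) or (ii) fails. In the stopped run, a raised node is active for at most $N$ iterations. Each witness has at most $N+1$ raised representatives, so at most $\theta^{-5}$ raised nodes are accepted in total.

**Step 3: Raised nodes are rarely selected.** Fix an iteration of the stopped run and an active node $v\ne x_0$. Write $\eta=\eta_n$ and $P=(s(v),\theta)$, so that $|v-P|\le\eta$.

Condition on the last $d-2$ coordinates of $x_{rand}$. Selection then acts on its planar part $x=(a,\theta+y)$, with a selection disk of some radius $R$, possibly empty. By Step 1, $v$ can be selected only if $-24\theta^2\le a\le b$ and $|y|\le3\theta$. There are two cases.

- If $v$ is the nearest active node, then (ii) and $24\theta^2\le\eta$ give $|y|\le|x-P|\le|y|+3\eta$.
- If $v$ is the cheapest active node in the disk, then $R-(\kappa+3)\eta\le|x-P|\le R+\eta$.

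For the second case, it suffices to find a cheaper active node within $(\kappa+3)\eta$ of $P$, since that node must lie outside the disk. If $s(v)\le(\kappa+2)\eta$, use the root. Otherwise use an active node within $\eta$ of $(s(v)-(\kappa+2)\eta,\theta)$. By (5), it costs at most $s(v)-\eta$.

For fixed $y$, each case confines $|x-P|$ to an interval of length $\omega\le C\eta$. The corresponding values of $a$ have measure at most $2\sqrt{2\omega|y|+\omega^2}$. Integrating over $y$ gives
$$\mathbb P(v\text{ is selected}\mid\text{past})\le C\theta\big(\sqrt{\theta\eta_n}+\eta_n\big).$$
The sequence $\eta_n$ decreases. Given the history up to its acceptance, the expected number of children of a raised node is therefore at most
$$C\theta\sum_{n=1}^N\big(\sqrt{\theta\eta_n}+\eta_n\big)\le C\big(\theta^{3/2}r^{-1/2}+\theta\big)\log^2(1/\theta)\le\theta^{1/3}.$$

**Step 4: No long raised chain exists.** Let $Z_k$ count the nodes accepted in the stopped run whose path from the root ends in at least $k$ raised nodes. Steps 2 and 3 give $Z_1\le\theta^{-5}$ and $\mathbb EZ_{k+1}\le\theta^{1/3}\,\mathbb EZ_k$. Hence $\mathbb EZ_{22}\le\theta^2$.

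By (6), a node of height above $2\zeta_0$ is counted in $Z_{22}$. The probability that the run ever stops is thus at most $\theta^2+2\theta^3\le\theta$. ∎

**A Cost Gap:** The goal does not influence the tree, so it may be replaced by $\{x\in\mathbb X_f: s+(\kappa+1)\zeta>b/2\}$. When all heights are at most $b\theta/4$, (5) shows that every solution in the tree costs more than $b/2-b\theta/4$. The reference trajectory, stopped at time $b/2-3b\theta/8$, is a $c\theta$-robust solution. SST then keeps a cost gap of at least $b\theta/8$ forever.

**A Box Domain:** For $l\ge7$, take $\mathbb X=[-1,b]\times[-1,1]^{d-1}$ and $\dot z=(z-|u-se_1|)_+$, and call $\{s\le-1/2\}$ the room. Trajectories from $x_0$ last at most one unit of time and have $z<4\theta$. Thus (5), (6), the large-radius case, the probes and (i) are unchanged.

Raised nodes are active during at most $\theta^{-2}N\le C\theta^{-4}\log(1/\theta)$ iterations. An edge gains height with probability at most $C\theta^{l-1}$. So, with probability at least $1-\theta$, no edge from a raised node gains height, and all heights stay at most $2\zeta_0$.

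**Accessibility:** Let $d=2$ in the original example. At every point of $\mathbb X_f$, the velocities $(1,0)$ and $(1-\kappa z,z)$ are available and linearly independent, so the system is accessible. However, $s+\kappa z$ increases at unit rate and $\dot z\le z$. Start arbitrarily close to $x_0$, with the same value of $s+\kappa z$ and a smaller $z$. The endpoint of the reference is then unreachable, so its dynamic clearance is zero.

## Appendix B

This appendix proves Theorem 9.

**The Problem:** Write states as $(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathbb X=[-1,1]^d$, let $\mathbb X_f$ be its interior, and put $x_0=0$ and $\mathbb X_G=\{x\in\mathbb X_f:s>1/2\}$.

Choose a Lipschitz map $V=(V_s,V_z)$ from $[-1,1]$ into the $\ell_1$ unit ball of $\mathbb R^d$ with two properties. It equals $e_1$ on $[0,1]$, and it equals each of the vectors $\pm e_i$ on some interval of positive length. Set
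$$f(x,u)=V(u^{(1)}),\qquad g(x,u)=1+|u-se_1| .$$
The control $u=se_1$ moves along the first axis at unit speed and unit running cost. Hence $c^*_\varepsilon\le\frac12+2\varepsilon$ for small $\varepsilon$.

Define the *loss* of a trajectory segment as its cost minus its increase in $s$:
$$\Lambda=\int\big(1-V_s+|u-se_1|\big)\,dt .$$
Since $|V_z|\le1-V_s$, its displacement $(\Delta s,\Delta z)$ satisfies $|\Delta z|\le\Lambda$. For an edge of duration $\tau$, let $A$ be the initial value of $|u-se_1|$. Then
$$\Lambda\ge c\,\tau(A+\tau). \tag{7}$$
If $V_s\le1/2$, this follows from $\Lambda\ge\tau/2$ and the boundedness of $A+\tau$. Otherwise it follows from $\int_0^1|v-tv'|\,dt\ge c(|v|+|v'|)$, which is the equivalence of norms on affine functions.

**Step 1: The tree covers the cube.** Put $\bar r=\max\{r,\theta^2\}$ and
$$\eta_n=C\max\Big\{\bar r,\ \big(\log(1/\theta)/n\big)^{1/(d+1)}\Big\}.$$
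The claim is that, with probability at least $1-\theta^{q+2}$, the node selected in every iteration $n$ is within $\eta_n$ of $x_{rand}$.

Fix a scale $\eta\ge\bar r$ below a small constant. Take a target whose distance from the boundary is at least a large constant times $\eta$. Join $x_0$ to it by boundedly many axis-parallel segments, monotone in each coordinate and of length at most $T_{prop}/2$.

Suppose that a witness $w$ is within $O(\eta)$ of the start of a segment. With probability at least $c\eta^{d+1}$, an iteration has all three of the following properties:

- $x_{rand}$ is within $\eta$ of $w$;
- the velocity $V(u^{(1)})$ is the direction of the segment;
- the duration is within $\eta$ of its length.

The selected node is then within $O(\eta)$ of $w$ under either selection rule. The edge is collision-free, and (P2) gives a witness within $O(\eta)$ of the end of the segment.

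Take a union bound over an $\eta$-grid of targets and over the scales $\eta=2^i\bar r$. With the stated probability, at every such scale, all of $\mathbb X$ is within $O(\eta)$ of a witness after $C\eta^{-(d+1)}\log(1/\theta)$ iterations. Larger scales are trivial because $\mathbb X$ is bounded. This proves the claim. Summation also gives
$$\sum_{m\le n}\eta_m^d\le Cn\bar r^{\,d}+C\theta^{-2}\log(1/\theta). \tag{8}$$

**Step 2: Edges with small loss are rare.** Put $\vartheta=8\theta$. Let $a_*=\vartheta$ if $l\ge2$, and $a_*=1$ if $l=1$. In iteration $n$, denote the selected node, endpoint, duration and loss by $x_n,y_n,\tau_n,\Lambda_n$. Call the iteration *efficient* if its edge is collision-free, $|x_n-x_{rand}|\le\eta_n$, and $\Lambda_n<a_*\tau_n$.

By (7), efficiency requires $A\le Ca_*$. Since $\exp(2\tau/\vartheta-c\tau^2/\vartheta^2)$ is bounded,
$$\int_0^\infty\exp\Big(\frac{\tau}{\vartheta}-\frac{c\tau(A+\tau)}{\vartheta^2}\Big)d\tau\le\frac{C\vartheta^2}{A+\vartheta}.$$
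The control and duration are independent of the past and of $x_{rand}$. Conditional on both,
$$\mathbb E\big[\mathbf 1_{\text{efficient}}\,e^{\tau_n/\vartheta-\Lambda_n/\vartheta^2}\big]\le C\int_0^{Ca_*}\frac{A^{l-1}\vartheta^2}{A+\vartheta}\,dA\le Ca_*\theta^{\bar l}\log(1/\theta). \tag{9}$$

Define $\psi(\Delta s,\Delta z)=\frac12(a_*|\Delta s|+|\Delta z|)$. Fix a point $y$, and integrate over $x_{rand}$ separately in the $s$ and $z$ directions. Since $\eta_n\ge\theta^2$,
$$\mathbb E\big[\mathbf 1_{|x_n-x_{rand}|\le\eta_n}\,e^{-\psi(x_n-y)/\vartheta^2}\ \big|\ \text{past}\big]\le C\Big(\eta_n+\frac{\vartheta^2}{a_*}\Big)(\eta_n+\vartheta^2)^{d-1}\le\frac{C\eta_n^d}{a_*}. \tag{10}$$

**Step 3: A weighted count of paths.** Set $W_0=1$, $y_0=x_0$ and
$$W_n=\mathbf 1_{\text{efficient}}\;e^{\tau_n/\vartheta-\Lambda_n/\vartheta^2}\sum_{m<n}W_m\,e^{-\psi(x_n-y_m)/\vartheta^2},\qquad S_n=\sum_{m\le n}W_m .$$
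By (9) and (10),
$$\mathbb E[S_n\mid\text{past}]\le\big(1+C\theta^{\bar l}\log(1/\theta)\,\eta_n^d\big)S_{n-1}.$$
Now use (8), $\bar l\ge2$, and the hypothesis on $n$ with a sufficiently small constant $c$. For small $\theta$, they give
$$\mathbb ES_n\le\exp\Big(C\log^2(1/\theta)+C\theta^{\bar l}\log(1/\theta)\,n\bar r^{\,d}\Big)\le e^{1/(8\vartheta)} .$$

Suppose that the event of Step 1 holds and $Y_n\le\frac12+\theta$. The corresponding path has duration at least $1/2$ and loss at most $\theta$. Each of its inefficient edges has $\Lambda\ge a_*\tau$. Their total duration is therefore at most $\theta/a_*\le1/8$. Moreover, any consecutive stretch of them has a displacement whose $\psi$-value is at most its loss.

The efficient edges of the path were created in increasing iterations. They thus contribute a term to the expansion of $S_n$, and that term is at least
$$\exp\Big(\frac{3}{8\vartheta}-\frac{\theta}{\vartheta^2}\Big)=e^{1/(4\vartheta)} .$$
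Markov's inequality gives
$$\mathbb P\big(Y_n\le\tfrac12+\theta\big)\le\theta^{q+2}+e^{-1/(8\vartheta)}\le\theta^{q+1}$$
for small $\theta$. ∎
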